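\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tO}{\tilde{O}}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{dfn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{corol}{Corollary}

\title{Quantum proofs for testing statistical difference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two distributions $p,q$ on an $N$-element set are given by oracles, and an untrusted prover asserts that $\|p-q\|_1\ge b$ rather than $\|p-q\|_1\le a$. Without the prover, a quantum computer can decide this in $O(N^{1/2})$ queries by an algorithm of Bravyi, Harrow, and Hassidim. How much can be saved if the prover sends a quantum state? We work in the model of those authors, where bounds must hold for oracles with arbitrarily many inputs, and fix constants $0<a<b<2$. We show that the answer jumps at the curve $2a=b^2$, which also bounds the range of the Sahai--Vadhan polarization lemma. Up to logarithmic factors, the optimal number of queries plus proof qubits is $N^{1/3}$ if $2a<b^2$, and $N^{3/7}$ if $2a>b^2$. The second lower bound rests on Stahl's proof of the Bessis--Moussa--Villani conjecture.
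\end{abstract}

\section{Introduction}
\subsection{Problem statement and main results}

An oracle $O_p:[S]\to[N]$ generates the distribution $p$ of $O_p(s)$ for a uniformly random $s$. A quantum query adds $O_p(s)$ to an answer register, and inverse and controlled queries are allowed. Bravyi, Harrow, and Hassidim~\cite{BHH} showed that $O(N^{1/2})$ queries suffice to estimate $\|p-q\|_1$ with any constant precision. Bun, Kothari, and Thaler~\cite{BKT} proved that the exponent is optimal; see also~\cite{KMSS}. A substantially faster tester therefore needs help. In this paper we determine how much help it can get from an untrusted quantum proof.

\begin{problem}[\bf Verifying Statistical Difference]${}$\\
{\rm\underline{Instance:}} Integers $N,S$, constants $0\le a<b\le2$, and oracles generating $p,q$ on $[N]$.\\
{\rm\underline{Promise:}} Either $\|p-q\|_1\ge b$ (yes-instance) or $\|p-q\|_1\le a$ (no-instance).\\
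On a yes-instance, accept some proof with probability at least $2/3$. On a no-instance, accept every proof with probability at most $1/3$.
\end{problem}

We say that the problem has a \emph{$(w,T)$-verifier} if, for every $S$, some quantum algorithm solves it with a proof of $w$ qubits and at most $T$ queries. As in~\cite{BHH}, the bounds may depend on $N$ but not on $S$. The proof may depend on the full tables of both oracles. Implicit constants depend on $a,b$, and a tilde hides powers of $\log N$.

\begin{theorem}\label{thm:linear}
If $2a<b^2$, then for every $1\le w\le N$ there is a $(w,T)$-verifier with $T=\tO(N^{1/2}w^{-1/2})$.
\end{theorem}

\begin{theorem}\label{thm:quadratic}
For any $a<b$ and every $1\le w\le N$ there is a $(w,T)$-verifier with $T=\tO(N^{1/2}w^{-1/6})$.
\end{theorem}

Our main result shows that the difference between these two bounds is unavoidable.

\begin{theorem}\label{thm:lower}
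Let $0<a<b<2$ and $1\le w\le N$. Every $(w,T)$-verifier obeys
\begin{equation}\label{low1}
T=\Omega\left(\min\{N^{1/3},\,N^{1/2}w^{-1/2}\}\right).
\end{equation}
If moreover $2a>b^2$ and $w\le cN$, where $c>0$ depends only on $a,b$, then
\begin{equation}\label{low2}
T=\Omega\left(\min\{N^{3/7},\,N^{1/2}w^{-1/6}\}\right).
\end{equation}
\end{theorem}

The smallest possible value of $w+T$ is called the QMA query complexity.

\begin{corol}
For constants $0<a<b<2$, the QMA query complexity of Statistical Difference is $\tilde\Theta(N^{1/3})$ if $2a<b^2$ and $\tilde\Theta(N^{3/7})$ if $2a>b^2$.
\end{corol}

The contrast is largest for long proofs. With $w=cN$, polylogarithmically many queries suffice on one side of the curve, while $\Omega(N^{1/3})$ are needed on the other. Some restriction on $w$ is necessary in Eq.~(\ref{low2}), because the $N$-bit description of $\{i:p_i>q_i\}$ is a proof that can be checked with $O(1)$ samples.

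\subsection{Discussion and open problems}

The curve $2a=b^2$ appears in~\cite{BHH} in the discussion of quantum speedups for the class SZK. It comes from the polarization lemma of Sahai and Vadhan~\cite{SV}. Holenstein and Renner~\cite{HR} showed that oblivious polarization cannot cross it, and our hard instances are built from the same extremal pair, a binary symmetric channel and an erasure channel. The curve plays no role in the algorithm of~\cite{BHH}, and Statistical Difference is now known to lie in SZK for all constant thresholds, see~\cite{HL}. Our results show that it nevertheless marks a change in the complexity of the problem.

The closest QMA lower bounds that we know concern testing whether a function on $[N]$ is a permutation. Aaronson~\cite{Aar} proved $w+T=\Omega(N^{1/6})$, and Sherstov and Thaler~\cite{ST} improved this to $\Omega(N^{1/4})$. These arguments remove the proof by guessing it and then apply the polynomial method. Quantum proofs for property testing were studied further in~\cite{DGRT}. Classical proofs for distribution testing were introduced by Chiesa and Gur~\cite{CG}. The idea of letting a prover report the probabilities of random elements, and checking the report by counting collisions, comes from the interactive protocols of Herman and Rothblum~\cite{HeR} and Herman~\cite{Her}. Our verifiers use interference in place of interaction. The triangular discrimination, which underlies Theorem~\ref{thm:linear}, was connected with polarization in~\cite{BDRV}.

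For the lower bound we consider distributions described by many independent biases $\theta_j$. We show that the acceptance operator of a fast verifier is typically close, in operator norm, to an operator $A(\theta)$ that is affine in each $\theta_j$. This step builds on Zhandry's compressed oracles~\cite{Zha} and on the analysis of multi-collisions by Liu and Zhandry~\cite{LZ}, where the exponent $3/7$ arises for triple collisions. Stahl's theorem~\cite{Stahl} then implies that the mean of $\Tr e^{\beta A(\theta)}$ is at least as large on our no-instances as on our yes-instances.

Several questions remain open. Our lower bounds use an extremely large $S$, so they do not settle the case $S=O(N)$ or permutation testing. They match the upper bounds only for $w\ge N^{1/3}$ and for $N^{3/7}\le w\le cN$, respectively. We do not determine the complexity on the curve itself, or at $a=0$ and $b=2$. Finally, we count queries and proof qubits, but not gates.

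Section~\ref{sec:prelim} lists the results that we use. Section~\ref{sec:protocol} describes a general protocol, and Section~\ref{sec:upper} derives Theorems~\ref{thm:linear} and~\ref{thm:quadratic} from it. Theorem~\ref{thm:lower} is proved in Section~\ref{sec:lower}, which is independent of the two preceding sections.

\section{Preliminaries}\label{sec:prelim}

We assume throughout that $N$ is sufficiently large. For $A\subseteq[N]$ let $p_A=\sum_{i\in A}p_i$.

\begin{theorem}[\cite{BHMT}]\label{thm:BHMT}
For any fixed failure probability, $M$ queries suffice to estimate $p_A$ with error $O(\sqrt{p_A}/M+1/M^2)$. A sample from $p$ conditioned on $A$ can be drawn with $O(p_A^{-1/2})$ expected queries.
\end{theorem}

Let $0\le\omega_i\le\omega_{\max}$ be known weights and $Y=N\sum_i\omega_ip_i$. Attach to each sample $i$ a coin of bias $\omega_i/\omega_{\max}$. Theorem~\ref{thm:BHMT} then gives, for any constant $\gamma>0$ and any $Y_0>0$,
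\begin{equation}\label{est}
|\tilde Y-Y|\le\gamma(Y+Y_0)\quad\mbox{using}\quad O\big(1+\sqrt{N\omega_{\max}/Y_0}\big)\mbox{ queries}.
\end{equation}

\begin{theorem}[\cite{DFKO}]\label{thm:DFKO}
Let $f:\{0,1\}^r\to[-1,1]$ have degree at most $d$, and let $\eta>0$. Then $\EE(f-g)^2\le\eta$ under the uniform distribution for some function $g$ of at most $2^{O(d)}/\eta^2$ variables.
\end{theorem}

\begin{theorem}[\cite{Stahl}]\label{thm:BMV}
For Hermitian matrices $X,Y$ of the same size there is a compactly supported nonnegative measure $\lambda$ on $\mathbb{R}$ such that $\Tr e^{X+tY}=\int e^{tu}\,d\lambda(u)$ for all real $t$.
\end{theorem}

This is usually stated for $Y\le0$ and $t\ge0$, with $\lambda$ supported in the convex hull of the spectrum of $Y$. The form above follows by shifting $Y$ and by analytic continuation.

We also use the standard bound on the quantum relative entropy
\begin{equation}\label{hell}
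\Tr\rho(\ln\rho-\ln\rho')\ge-2\ln\Tr\sqrt\rho\sqrt{\rho'}\ge\|\sqrt\rho-\sqrt{\rho'}\|_2^2,
\end{equation}
where $\|\cdot\|_2$ is the Hilbert--Schmidt norm.

\section{Quantum protocol for verifying a sum over elements}\label{sec:protocol}

Let $u$ be the uniform distribution and $\gamma_0$ a small rational constant. Replace $p$ by $(1-2\gamma_0)p+\gamma_0q+\gamma_0u$, and $q$ by the symmetric mixture. This multiplies $p-q$, and hence both thresholds, by $1-3\gamma_0$. If $2a<b^2$, we choose $\gamma_0$ so that this inequality survives. Put
\[
z_i=(x_i,y_i)=N(p_i,q_i),\qquad |z|=x+y.
\]
Then $\sum_i|z_i|=2N$. Each $z_i$ is \emph{regular}, meaning that $x,y\ge\gamma_0$ and $\gamma_0\le x/y\le1/\gamma_0$.

Fix a Lipschitz function $f$ on the nonnegative quadrant that is homogeneous of degree one, is positive in the interior, and obeys $f(z)\le|z|$. We want to verify that
\[
F=\frac1N\sum_if(z_i)
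\]
is at most $F_0$ rather than at least $F_0+\delta$, for constants $F_0$ and $\delta>0$.

Choose a cutoff $B\ge1$ and set $f_B=(1/B+1/f)^{-1}$. The remainder $F_{\rm rem}=N^{-1}\sum_i(f-f_B)(z_i)$ can be estimated without a proof, by the method of~\cite{BHH}. It is twice the mean of
\[
\Phi(z_i)=\frac{f(z_i)^2}{|z_i|\,(f(z_i)+B)}\in[0,1]
\]
for $i$ drawn from $(p+q)/2$. The gradient of $\Phi$ is $O(1/(|z|+B))$. It therefore suffices to draw $O(1)$ samples and estimate their $x_i,y_i$ by Eq.~(\ref{est}) with $Y_0=B$. Any constant precision costs $O(\sqrt{N/B})$ queries.

The proof accounts for the sum of $f_B$. Let $\mathcal C$ be a set of $L$ \emph{claims}, with costs $\varphi(z,c)>0$ for $c\in\mathcal C$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{min}
\min_{(v_c)}\Big\{B\Big|t-\sum_cv_c\Big|^2+\sum_c\varphi(z,c)|v_c|^2\Big\}=|t|^2g(z),\qquad
\frac1{g(z)}=\frac1B+\sum_c\frac1{\varphi(z,c)},
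\end{equation}
and the minimum is attained at $v_c=tg(z)/\varphi(z,c)$. We shall choose the costs so that $g\approx f_B$, and ask the prover to supply the minimizers as amplitudes.

The proof consists of $k\le N$ registers, each with basis $\{|0\ra\}\cup\{|i,c\ra:i\in[N],c\in\mathcal C\}$. Let $\gamma$ be a small constant and $H=LB/\gamma$. For a list of at most $k$ pairs $(i,c)$, let $Y_H$ be the sum of $\min\{\varphi(z_i,c),H\}$ over the list.

\begin{dfn}
A list is proper if all its costs are below $H$, no element $i$ occurs in it more than $\log N$ times, and the sum of $|z_i|$ over it is at most $200k$. An evaluator is a quantum algorithm that does the following with probability at least $0.99$. Given any list, it rejects or outputs $\tilde Y\ge Y_H-\gamma(Y_H+k)$. Given a proper list, it outputs $\tilde Y$ with $|\tilde Y-Y_H|\le\gamma(Y_H+k)$.
\end{dfn}

\begin{center}
\fbox{\parbox{15cm}{{\bf VerifySum}

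Compute an estimate $\tilde F_{\rm rem}$ with precision $\gamma$ and failure probability $0.01$.

Set $\mu=F_0+\delta/2-\tilde F_{\rm rem}$. Reject if $\mu\le0$.

Define $|e_i\ra=\sum_c|i,c\ra-N^{-1/2}|0\ra$ and $R=B\sum_i|e_i\ra\la e_i|+\mu(I-|0\ra\la0|)$.

For each register toss a fair coin. On heads, measure $R$. On tails, measure in the standard basis and add the outcome to a list unless it is $0$.

Run the evaluator on the list, and reject if it rejects.

Accept iff $2\tilde Y+2\,(\mbox{sum of the outcomes of }R)\le(\mu-\delta/12)k$.}}
\end{center}

\begin{lemma}\label{lem:sum}
There are constants $\gamma,C>0$, depending only on $F_0$ and $\delta$, with the following property. Suppose that $|g-f_B|\le\gamma f_B$ at all regular points and that $k\ge CH$. If $F\le F_0$, then {\bf VerifySum} accepts some proof with probability at least $2/3$. If $F\ge F_0+\delta$, it accepts every proof with probability at most $1/3$.
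\end{lemma}

\begin{proof}
Condition on a successful first step. Let $Z=\sum_{i,c}\min\{\varphi(z_i,c),H\}\,|i,c\ra\la i,c|$. Define the \emph{score} of a register as twice the outcome of $R$ or of $Z$, according to its coin. The Gram matrix of the vectors $e_i$ has norm $L+1$, so all scores lie in $[0,O(H)]$. For $\psi=t|0\ra+N^{-1/2}\sum v_{ic}|i,c\ra$ we have
\begin{equation}\label{score}
\la\psi|R+Z-\mu I|\psi\ra=\frac1N\sum_i\Big(B\Big|t-\sum_cv_{ic}\Big|^2+\sum_c\min\{\varphi(z_i,c),H\}|v_{ic}|^2\Big)-\mu|t|^2.
\end{equation}
Capping the costs at $H$, or omitting the claims of cost at least $H$, changes $1/g$ by at most $L/H\le\gamma/g$. In either case the average over $i$ of the minima in Eq.~(\ref{min}) is $|t|^2(F-F_{\rm rem}\pm O(\gamma))$.

\emph{Part 1: $F\le F_0$.} Take $t=1$, and let $v_{ic}$ be the minimizers that use only claims of cost below $H$. They are nonnegative and $\sum_cv_{ic}\le1$, so $1\le\|\psi\|^2\le2$. The proof is $k$ copies of $\psi/\|\psi\|$. For small $\gamma$, Eq.~(\ref{score}) is at most $-\delta/3$. The scores are thus independent, with mean at most $\mu-\delta/6$ and variance $O(H)$.

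A register yields any given $i$ with probability at most $1/N$. By Markov's inequality and the usual bound for balls in bins, the list is proper with probability at least $0.98$. Chebyshev's inequality now gives the claim when $C$ is large.

\emph{Part 2: $F\ge F_0+\delta$.} Now Eq.~(\ref{score}) gives $R+Z\ge\mu I$. Measure the registers in order. However they are entangled, each score has mean at least $\mu$ conditioned on the past. Multiply it by $\mu$ divided by this conditional mean. The rescaled scores are no larger than the true ones, and have conditional mean $\mu$ and conditional variance $O(H)$. Their sum has mean $\mu k$ and variance $O(kH)$, so it exceeds $(\mu-\gamma)k$ with probability at least $0.99$. In that event the protocol rejects unless the evaluator fails.
\end{proof}

\section{Quantum protocols for verifying statistical difference}\label{sec:upper}

Both protocols have $L=O(\log N)$, so we may take $k=\Theta(w/\log N)$. We assume that $k$ exceeds a large power of $\log N$. Otherwise both theorems follow from the algorithm of~\cite{BHH}.

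Both evaluators begin by rejecting if some element occurs more than $\log N$ times. They then estimate the sum of $|z_i|$ over the list and reject if the estimate exceeds $300k$. From then on we may assume that this sum is $O(k)$. By Eq.~(\ref{est}) with $Y_0=k$, applied to positive and negative coefficients separately, any sum over the list that is linear in the $z_i$ with bounded coefficients can be estimated within any constant fraction of $k$. All of this takes $\tO(\sqrt{N/k})$ queries.

\subsection{Proof of Theorem~\ref{thm:linear}: linear costs}

The triangular discrimination $\Delta=\sum_i(p_i-q_i)^2/(p_i+q_i)$ satisfies
\[
\tfrac12\|p-q\|_1^2\le\Delta\le\|p-q\|_1.
\]
Choose $f=xy/(x+y)$, so that $F=(2-\Delta)/4$. Then $F\le(2-b^2/2)/4$ on yes-instances and $F\ge(2-a)/4$ on no-instances. The gap is positive when $2a<b^2$.

Take two claims, with costs $x$ and $y$. Then $g=f_B$. The total cost of a list is linear, so the preceding paragraph provides an evaluator. Lemma~\ref{lem:sum} applies with $B$ equal to a small constant times $k$, and the number of queries is $\tO(\sqrt{N/k})$. \qed

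\subsection{Proof of Theorem~\ref{thm:quadratic}: quadratic costs}

Choose $f=\min\{x,y\}+|z|/2$, so that $F=2-\|p-q\|_1/2$, and let $B=k^{1/3}$. A claim will now be a guess for the point $z$.

\begin{lemma}
For each constant $\gamma>0$ there are a constant $\epsilon>0$ and a set of $O(\log B)$ points $c$ of the quadrant, with $\Omega(1)\le|c|\le O(B)$, such that costs of the form
\[
\varphi(z,c)=\omega_c\left(\epsilon^2|c|^2+\|z-c\|_2^2\right),\qquad\omega_c=\Theta(1/|c|),
\]
give $|g-f_B|\le\gamma f_B$ at all regular points.
\end{lemma}

\begin{proof}
We first show that, uniformly over regular $z$,
\begin{equation}\label{kernel}
\lim_{\epsilon\to0}\ \frac{f(z)}{2\pi\ln(1/\epsilon)}\int_{\mathbb R_+^2}\frac{dc}{f(c)\,(\epsilon^2|c|^2+\|z-c\|_2^2)}=1.
\end{equation}
By homogeneity we may take $|z|=1$. A disc of small radius $r$ around $z$ lies in the quadrant. Since $\int_{\|v\|_2\le r}dv/(\epsilon^2+\|v\|_2^2)=\pi\ln(1+r^2/\epsilon^2)$, this disc contributes $1+O(r)+o(1)$. The integral over its complement is bounded independently of $\epsilon$, because $f(c)\ge|c|/2$. Letting $r\to0$ proves Eq.~(\ref{kernel}).

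Fix a small $\epsilon$. Partition $\{1\le|c|<2\}$ into finitely many cells of diameter much smaller than $\gamma\epsilon$, and tile the quadrant by their dilations by powers of two. Pick a point $c$ in each cell and set
\[
\omega_c=\frac{2\pi\ln(1/\epsilon)f(c)}{\mbox{area of the cell}}.
\]
The function $(\epsilon^2|c|^2+\|z-c\|_2^2)^{1/2}$ is $O(1)$-Lipschitz in $c$ and is at least $\epsilon|c|$. The relative variation of the integrand on a cell is therefore much smaller than $\gamma$. Hence $\sum_c1/\varphi(z,c)=(1\pm\gamma/8)/f(z)$.

Finally, discard the claims with $|c|<\gamma_1$ or $|c|>B/\gamma_1$, where $\gamma_1$ is a small constant. For the former $1/\varphi=O(|c|/|z|^2)$, and for the latter $1/\varphi=O(1/|c|)$. Summing the two geometric series and using $|z|\ge\gamma_0$, we see that $1/g$ changes by $O(\gamma_1)/f_B$.
\end{proof}

It remains to construct an evaluator. Expand the total cost of a list as a polynomial in the $z_i$. The constant term is known and nonnegative. The linear term has bounded coefficients, so it is $O(k)$ and can be estimated as above. The quadratic term is $\sum_i\omega_ix_i^2+\sum_i\omega_iy_i^2$, where $\omega_i=O(\log N)$ is the sum of $\omega_c$ over the entries $(i,c)$. We describe how to estimate the first sum; the second is treated in the same way.

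Let $D$ be a large constant times $H$, and let $m$ be a large constant times $D\log N$. Adjoin a dummy element with $x_0=k$ and $\omega_0=0$. Let $A$ consist of the dummy and the elements on the list, so that $X=\sum_{i\in A}x_i=\Theta(k)$. Draw $i_1,\dots,i_m$ from $A$ with probabilities $x_i/X$. By Theorem~\ref{thm:BHMT} this takes $O(m\sqrt{N/k})$ queries, with a small probability of having to abort. Reject if an element other than the dummy is drawn more than $\log N$ times. Otherwise use Eq.~(\ref{est}) to estimate $X$ with $Y_0=k$ and $\sum_l\omega_{i_l}x_{i_l}$ with $Y_0=m$. This gives an estimate of
\[
Q=\frac Xm\sum_{l=1}^m\omega_{i_l}x_{i_l}
\]
with error at most $\gamma'(Q+k)$, for any desired constant $\gamma'$.

For the analysis, let $\varphi^-$ be obtained from $\varphi$ by replacing $x^2$ and $y^2$ with $x\min\{x,D\}$ and $y\min\{y,D\}$. If $x,y\le D$, then $\varphi^-=\varphi$. Otherwise $D\ge4|c|$ gives $\varphi\ge\varphi^-\ge\omega_cD^2/2\ge H$. Thus always $\varphi^-\ge\min\{\varphi,H\}$.

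Let $Q^-\le Q$ be defined with $\min\{x_{i_l},D\}$ in place of $x_{i_l}$. Its mean is the corresponding quadratic term of $\sum\varphi^-$, and is at most $\sum\varphi^-+O(k)$. Its variance is $O(kD\log N/m)\cdot\EE Q^-$. By Chebyshev's inequality, with probability at least $0.99$ the evaluator rejects or outputs at least
\[
\sum\varphi^--O(\gamma')\Big(\sum\varphi^-+k\Big).
\]
On a proper list all $x_i,y_i$ are at most $D$. Then $Q^-=Q$ and the error bound is two-sided. Since $mD\le k$, such a list is rejected for repeated draws with probability $o(1)$. For small $\gamma'$ we have obtained an evaluator.

As $H$ and $m$ are $\tilde\Theta(k^{1/3})$, Lemma~\ref{lem:sum} applies. The number of queries is
\[
\tO\left(m\sqrt{N/k}+\sqrt{N/m}+\sqrt{N/B}\right)=\tO(N^{1/2}k^{-1/6}),
\]
which proves Theorem~\ref{thm:quadratic}. \qed

\section{Lower bounds}\label{sec:lower}

In this section we prove Theorem~\ref{thm:lower}. Let $n$ be the largest power of two with $2n\le N$. We use $2n$ elements $(j,\sigma)$, where $j\in[n]$ is a \emph{site} and $\sigma=\pm1$. For $\theta\in(-1,1)^n$ define
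\[
p_\theta(j,\sigma)=\frac{1+\sigma\theta_j}{2n},\qquad q_\theta=p_{-\theta},\qquad\mbox{so that}\qquad\|p_\theta-q_\theta\|_1=\frac2n\sum_j|\theta_j|.
\]
Fix dyadic constants $b/2<t_0<t_1<1$. If $2a>b^2$, choose them so that
\begin{equation}\label{choice}
2t_0^2/t_1<a.
\end{equation}
Clearly $T\ge1$, and we may assume that $T$ is at most a small constant times $\sqrt n$.

\subsection{From oracles to distributions}

Let $O$ be a string of $2S$ independent samples from $p_\theta$. Its first half serves as $O_p$. Its second half, with all signs reversed, serves as $O_q$. A verifier accepts a proof $\psi$ with probability $\la\psi|M_O|\psi\ra$, where $0\le M_O\le I$ is a matrix of size $2^w$. Put $M(\theta)=\EE M_O$. We first remove the dependence of the proof on the tables of the oracles.

\begin{lemma}\label{lem:fix}
If a $(w,T)$-verifier exists, then for some $S$ there is an algorithm with $T$ queries and a $w$-qubit proof such that
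\begin{enumerate}
\item $\|M(\theta)\|\ge0.65$ for all $\theta\in\{\pm t_0\}^n$;
\item $\|M(\theta)\|\le0.35$ for all $\theta\in\{0,\pm t_1\}^n$ with $\frac2n\sum_j|\theta_j|<a$.
\end{enumerate}
\end{lemma}

\begin{proof}
To \emph{freeze} a position of $O$ is to answer all queries to it with a fixed value. Consider any $T$-query algorithm and any $\theta\in\{\pm t_0\}^n$. A sample from $p_\theta$ is a function of $O(\log n)$ uniform bits. The real and imaginary parts of the entries of $M_O$ are bounded polynomials of degree $O(T\log n)$ in all these bits~\cite{BBC}. Apply Theorem~\ref{thm:DFKO} to each of them, and freeze the positions involved to values that minimize the conditional variance of $M_O$. Thus for every $\eta>0$ we can freeze at most $k(\eta)$ positions so that $\EE\|M_O-M_\theta\|_2^2\le\eta$ for some constant matrix $M_\theta$. The bound $k(\eta)$ depends on $n,w,T,t_0$, but not on $S$ or on the algorithm.

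Let $\kappa=(1-t_0)/2n$, the smallest probability in $p_\theta$. Freezing $k'$ further positions to arbitrary values multiplies this mean square deviation by at most $\kappa^{-k'}$. Now treat the $r=2^n$ vectors $\theta$ one after another, using accuracies defined in reverse order by
\[
\eta_i=10^{-5}\kappa^{k(\eta_{i+1})+\dots+k(\eta_r)}.
\]
At the end, $\EE\|M_O-M(\theta)\|_2^2\le10^{-5}$ holds for all of them simultaneously.

The number of frozen positions is bounded independently of $S$. As $S\to\infty$, the distributions generated by the partly frozen oracles therefore converge in probability to $p_\theta,q_\theta$. In case~1 we have $2t_0>b$, so $\|M(\theta)\|\ge\EE\|M_O\|-0.01\ge2/3-0.01-o(1)$. In case~2, $\|M(\theta)\|\le\EE\|M_O\|\le1/3+o(1)$.
\end{proof}

We fix this algorithm for the rest of the section.

\subsection{Generalized oracles}

We represent the random string $O$ by a database, following~\cite{Zha}. Each position $s$ has a cell with basis $\{\bot\}\cup([n]\times\{\pm1\})$. A purification of $O$ has every cell in the state $v=\sum_{j,\sigma}\sqrt{p_\theta(j,\sigma)}\,|j,\sigma\ra$. A query is then a unitary $Q$ controlled by the contents of the queried cell, acting trivially on $\bot$. Conjugate every cell by the reflection that exchanges $|\bot\ra$ and $v$. The database now starts empty, and each query becomes $\Gamma Q\Gamma$, where $\Gamma$ is this reflection on the queried cell.

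We shall let the new sample depend on what the database already contains.

\begin{dfn}
A profile $G$ assigns a positive weight $G(\alpha)$ to each multiset $\alpha$ of at most two signs, with $G(\emptyset)=1$ and $G(+)+G(-)=1$. Its rates are $\pi(\sigma|\alpha)=G(\alpha+\sigma)/G(\alpha)$ for $|\alpha|\le1$. For $|\alpha|\ge2$ the rates may be any numbers in $[0,1]$.
\end{dfn}

All weights below lie between two positive constants that depend only on $a,b$. Linear combinations of profiles refer to the weights. The rates for $|\alpha|\ge2$ equal $1/2$ unless we say otherwise, and the lemmas hold for every choice of them.

Suppose each site $j$ has a profile $G_j$. Let $\alpha_j$ be the multiset of signs $\sigma$ of the entries $(j,\sigma)$ in the database. Let $P$ be the projector onto the states whose queried cell is empty. Let $V$ annihilate the states whose queried cell is filled, and otherwise replace that cell by
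\[
\sum_{j,\sigma}\sqrt{\pi_j(\sigma|\alpha_j)/n}\;|j,\sigma\ra.
\]
Run the algorithm with the queries $\Gamma Q\Gamma$, where
\[
\Gamma=I-(P-V)(P-V)^\dag.
\]
Define $M[G]\ge0$ by letting $\la\psi|M[G]|\psi\ra$ be the squared norm of the accepting part of the final vector. The profile
\[
G^t(\alpha)=\prod_{\sigma\in\alpha}\frac{1+\sigma t}2,\qquad\mbox{with rates }\frac{1+\sigma t}2\mbox{ for all }\alpha,
\]
describes the true oracle. That is, $M(\theta)=M[G^\theta]$, where $G^\theta=(G^{\theta_1},\dots,G^{\theta_n})$.

We take operator norms on the subspace in which at most $2T$ cells other than the queried one are filled. This subspace contains every vector that occurs, and is invariant under $P,V,V^\dag$. The two rates of a site sum to one unless the site appears in the database. Therefore
\begin{equation}\label{unit}
\|\Gamma^2-I\|=\|(P-V)(V^\dag V-P)(P-V)^\dag\|=O(T/n).
\end{equation}
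Since $T^2/n$ is small, every segment of the computation has norm at most $\sqrt2$. In particular $0\le M[G]\le2I$.

For $m\ge0$ define
\[
h_m=1+T\sqrt{\frac{m+T}n},\qquad\epsilon_1(m)=T\sqrt{\frac{m+h_m}n},\qquad\epsilon_2(m)=T\sqrt{\frac{h_m}n}.
\]
Our two technical lemmas compare random profiles that have the same mean. Say that $G$ and $G'$ \emph{agree to first order} if $G(\sigma)=G'(\sigma)$ for both signs.

\begin{lemma}[\bf Smooth proofs]\label{lem:smooth}
Let $\zeta_1,\dots,\zeta_n$ be independent and finitely valued. Let the profiles $G_j,G_j'$ be functions of $\zeta_j$ with $\EE G_j=\EE G'_j$. Let $\Psi(\zeta)$ be a vector in the proof space tensored with an auxiliary space, such that
\[
\EE\|\Psi\|^2=1,\qquad\sum_j\EE\|\Psi-\EE_j\Psi\|^2\le m,
\]
where $\EE_j$ averages over $\zeta_j$. Then
\[
\big|\EE\la\Psi|M[G]-M[G']|\Psi\ra\big|=O(\epsilon_1(m)).
\]
If $G_j$ and $G'_j$ always agree to first order, the bound improves to $O(\epsilon_2(m))$. The constants do not depend on the laws of the $\zeta_j$.
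\end{lemma}

Taking $\Psi$ constant and $G'_j=\EE G_j$, we obtain for independent random profiles
\begin{equation}\label{avg}
\big\|\EE M[G]-M[\EE G]\big\|=O(\epsilon_2(0)).
\end{equation}

\begin{lemma}[\bf Arbitrary proofs]\label{lem:any}
Let $\theta_1,\dots,\theta_n$ be independent and finitely valued. Let the profiles $G_j,G'_j$ be functions of $\theta_j$ with $\EE G_j=\EE G'_j$, and let $m\ge w$. Then with probability at least $1-2e^{-m}$,
\[
\|M[G]-M[G']\|=O(\epsilon_1(m)).
\]
If $G_j$ and $G'_j$ always agree to first order, the bound improves to $O(\epsilon_2(m))$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\nu_0$ be the uniform distribution on $\{\pm t_0\}$. For $|t|\le t_1$ define a profile that is affine in $t$ by
\[
\hat G^t(\sigma)=\frac{1+\sigma t}2,\qquad\hat G^t(\{\sigma,\sigma'\})=\frac{1+\sigma\sigma't_0^2}4.
\]
It agrees with $G^t$ to first order. Moreover, $\EE\hat G^t=\EE G^t$ whenever $\EE t=0$ and $\EE t^2=t_0^2$.

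\medskip\noindent\emph{Part 1: all thresholds.}
Apply Lemma~\ref{lem:any} with $\theta\sim\nu_0^n$, $G=G^\theta$, $G'=\hat G^0$, and $m=w$. For some $\theta\in\{\pm t_0\}^n$ we get
\[
\|M(\theta)-M[\hat G^0]\|=O\big(T\sqrt{(w+T)/n}\big).
\]
The rates of $\hat G^0$ and $G^0$ differ only at sites that appear in the database. The corresponding operators $V$ thus differ by $O(\sqrt{T/n})$, which gives $\|M[\hat G^0]-M(0)\|=O(T\sqrt{T/n})$. On the other hand, $\|M(\theta)-M(0)\|\ge0.3$ by Lemma~\ref{lem:fix}. Hence $T^2(w+T)=\Omega(n)$, which is Eq.~(\ref{low1}).

\medskip\noindent\emph{Part 2: $2a>b^2$.}
Let $\nu_1$ give probability $t_0^2/2t_1^2$ to each of $\pm t_1$, and the remaining probability to $0$. It has the same mean and variance as $\nu_0$. Comparing Taylor coefficients shows that for every real $u$,
\begin{equation}\label{laplace}
\EE_{\nu_0}e^{tu}=\cosh(t_0u)\le1+\frac{t_0^2}{t_1^2}\big(\cosh(t_1u)-1\big)=\EE_{\nu_1}e^{tu}.
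\end{equation}
For $\theta\in[-t_1,t_1]^n$, let $\xi_j\in\{\pm t_1\}$ be independent with $\EE\xi_j=\theta_j$, and put
\[
A(\theta)=\EE_\xi M[\hat G^\xi].
\]
Then $0\le A(\theta)\le2I$, and $A$ is affine in each $\theta_j$. By Theorem~\ref{thm:BMV}, if all other coordinates are fixed, $\Tr e^{\beta A(\theta)}$ is a nonnegative mixture of the functions $e^{\theta_ju}$. We can therefore apply Eq.~(\ref{laplace}) to one coordinate at a time. This gives, for every $\beta>0$,
\begin{equation}\label{partition}
\EE_{\nu_0^n}\Tr e^{\beta A(\theta)}\le\EE_{\nu_1^n}\Tr e^{\beta A(\theta)}.
\end{equation}

Take $\beta=20w$, and suppose that $T\le c'\min\{n^{3/7},n^{1/2}w^{-1/6}\}$ for a small constant $c'$. Then
\[
\epsilon_2(2\beta)^2=O\left(\frac{T^2}n+\frac{T^3\sqrt{w+T}}{n^{3/2}}\right)=O(c'^2).
\]
Eq.~(\ref{avg}) compares $A(\theta)$ with $M[\hat G^\theta]$, and the second bound of Lemma~\ref{lem:any} compares $M[\hat G^\theta]$ with $M(\theta)$. So under each of $\nu_0^n$ and $\nu_1^n$ we have $\|A(\theta)-M(\theta)\|\le0.05$, except with probability $2e^{-2\beta}$.

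Under $\nu_1$ the mean of $2|t|$ is $2t_0^2/t_1$, which is below $a$ by Eq.~(\ref{choice}). By Hoeffding's inequality, the condition in case~2 of Lemma~\ref{lem:fix} fails with probability $e^{-\Omega(n)}$. This is at most $e^{-2\beta}$ when $w\le cN$ and $c$ is small. Lemma~\ref{lem:fix} and Eq.~(\ref{partition}) now yield
\[
\tfrac12e^{0.6\beta}\le2^w\left(e^{0.4\beta}+3e^{-2\beta}e^{2\beta}\right)\le2^{w+1}e^{0.4\beta}.
\]
This says $e^{4w}\le2^{w+2}$, which is false for $w\ge1$. The contradiction proves Eq.~(\ref{low2}). \qed

\medskip
It remains to prove the two lemmas.

\subsection{Proof of Lemma~\ref{lem:smooth}: smooth proofs}

Give site $j$ a register, namely the $L^2$-space of functions of $\zeta_j$. Then $\Psi$ is a single unit vector, and the rates act on these registers by multiplication. Write $\bar G_j=\EE G_j$. For $|\alpha|\le2$ define unit vectors $\chi_{j,\alpha}=\sqrt{G_j(\alpha)/\bar G_j(\alpha)}$. For $|\alpha|\le1$ they satisfy
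\begin{equation}\label{posterior}
\sqrt{\pi_j(\sigma|\alpha)}\;\chi_{j,\alpha}=\sqrt{\bar G_j(\alpha+\sigma)/\bar G_j(\alpha)}\;\chi_{j,\alpha+\sigma}.
\end{equation}
The vectors $\chi'_{j,\alpha}$ defined from $G'$ satisfy the same equation, with the same scalar on the right.

Call site $j$ \emph{occupied} if $|\alpha_j|\ge1$. Call it \emph{quiet} if $|\alpha_j|\le1$ and its register is in the state $\chi_{j,\alpha_j}$. These conditions define commuting projectors. Let the operator $K$ count the sites that are not quiet, and let $K_{\rm occ}$ count those among them that are occupied. Both counters commute with $P$, with $Q$, and with the gates of the algorithm. Write $\la X\ra=\la\psi|X|\psi\ra$ for the current vector $\psi$ of the computation with profiles $G$. Initially $\la K\ra\le m$ and $\la K_{\rm occ}\ra=0$.

Call an operator \emph{banded} if it changes each counter by $O(1)$. Let $\Lambda$ be one of $K+T$, $K+1$, $K_{\rm occ}+1$. Call a banded operator $X$ \emph{$\Lambda$-small} if $X^\dag X\le O(1/n)\Lambda$. Equivalently, its block between the eigenspaces of $\Lambda$ with eigenvalues $l,l'$ has norm $O(\sqrt{l/n})$. Nonzero blocks have $l,l'\ge1$ and $|l-l'|=O(1)$. Hence smallness is preserved by adjoints, by sums, and by products with banded operators of norm $O(1)$.

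We shall apply this to operators of the form
\begin{equation}\label{local}
X=n^{-1/2}\sum_{j,\sigma}|j,\sigma\ra\la\bot|\otimes X_{j,\sigma}.
\end{equation}
Here the first factor acts on the queried cell. The second has norm $O(1)$, acts on register $j$, and is controlled by the value of $\alpha_j$ before the insertion. Such operators, including $V$, are banded. Distinct terms have orthogonal ranges. So if every $X_{j,\sigma}$ vanishes when site $j$ is of a given type, then $X^\dag X$ is at most $O(1/n)$ times the number of sites not of that type.

\medskip\noindent\emph{Step 1: growth of the counters.}
Let $F$ be $K$ or $K_{\rm occ}$. The commutator $[F,V]$ has the form~(\ref{local}). By Eq.~(\ref{posterior}), an unoccupied quiet site stays quiet after an insertion, so the terms vanish on such sites. At most $2T$ sites are occupied. Thus $[F,V]$ is $(K+T)$-small, and so is $[F,\Gamma]$. Now write
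\[
\Gamma F\Gamma=F+(\Gamma^2-I)F+\Gamma[F,\Gamma].
\]
Since $\Gamma^2-I$ is banded, Eq.~(\ref{unit}) bounds the expectation of the middle term by $O(T/n)\la F+1\ra$. One application of $\Gamma$ therefore takes $\la F\ra$ to at most
\[
\big(1+O(T/n)\big)\la F\ra+O\left(\sqrt{(\la K\ra+T)/n}\right).
\]
There are $2T$ applications, and the product of the factors $1+O(T/n)$ is $O(1)$. The last term is $O(1)$ because $K\le n$, so $\la K\ra=O(m+T)$ at all times. Substituting this back gives, at all times,
\begin{equation}\label{counters}
\la K\ra=O(m+h_m),\qquad\la K_{\rm occ}\ra=O(h_m).
\end{equation}

\noindent\emph{Step 2: comparing the two computations.}
For $|\alpha|\le2$ choose a unitary $U_{j,\alpha}$ on register $j$ that maps $\chi_{j,\alpha}$ to $\chi'_{j,\alpha}$. Take the identity if these vectors coincide, and also if $|\alpha|>2$. Let $U=\bigotimes_jU_{j,\alpha_j}$, controlled by the database. It fixes the initial vector and commutes with $P$, with $Q$, with the gates, and with the final measurement. We may thus use $U^\dag\Gamma'U$ in place of $\Gamma'$ in the computation with profiles $G'$.

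The operator $X=U^\dag V'U-V$ has the form~(\ref{local}), with
\[
X_{j,\sigma}=U_{j,\alpha+\sigma}^\dag\sqrt{\pi'_j(\sigma|\alpha)}\;U_{j,\alpha}-\sqrt{\pi_j(\sigma|\alpha)},\qquad\alpha=\alpha_j.
\]
By Eq.~(\ref{posterior}) this vanishes on quiet sites, so $X$ is $(K+1)$-small. If the profiles agree to first order, then $U_{j,\alpha}=I$ for $|\alpha|\le1$, and $X_{j,\sigma}$ also vanishes on all unoccupied sites. In that case $X$ is $(K_{\rm occ}+1)$-small. The same bounds hold for
\[
U^\dag\Gamma'U-\Gamma=X(P-V)^\dag+(P-V)X^\dag-XX^\dag.
\]
Replace the $2T$ operators $\Gamma$ one at a time, starting from the last. By Eq.~(\ref{counters}), each replacement moves the final vector by $O(\sqrt{(m+h_m)/n})$, or by $O(\sqrt{h_m/n})$ in the second case. All vectors have norm $O(1)$, and the lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:any}: arbitrary proofs}

A short proof need not be smooth. For example, it may contain a checksum of $\theta$. We make it smooth by erasing a few coordinates at random, and compensate for the erasures in the profiles.

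Let $\epsilon$ be $\epsilon_1(m)$ or $\epsilon_2(m)$, as appropriate. Let $\mathcal B$ be any event of probability at least $e^{-m}$, and let $\psi_\theta$ be arbitrary unit vectors in the proof space. We claim that
\begin{equation}\label{cond}
\Big|\EE\big[\la\psi_\theta|M[G]-M[G']|\psi_\theta\ra\;\big|\;\mathcal B\big]\Big|=O(\epsilon).
\end{equation}
This implies the lemma. Indeed, let $\mathcal B$ be the event that the top eigenvalue of $M[G]-M[G']$ exceeds a large multiple of $\epsilon$, and let $\psi_\theta$ be the top eigenvector. Eq.~(\ref{cond}) forces $\Pr[\mathcal B]<e^{-m}$. The bottom eigenvalue is treated in the same way.

For $J\subseteq[n]$ define
\[
\rho_J=\EE\left[\frac{1_{\mathcal B}}{\Pr[\mathcal B]}\,|\psi_\theta\ra\la\psi_\theta|\;\Big|\;\theta_J\right],\qquad\mathcal H(J)=\EE\Tr\rho_J\ln\rho_J.
\]
Then $\mathcal H([n])=-\ln\Pr[\mathcal B]\le m$ and $\mathcal H(\emptyset)\ge-w\ln2\ge-m$. The difference $\mathcal H(J)-\mathcal H(J\setminus j)$ is the relative entropy of two classical-quantum states, so Eq.~(\ref{hell}) gives
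\begin{equation}\label{increment}
\EE\big\|\sqrt{\rho_J}-\sqrt{\rho_{J\setminus j}}\big\|_2^2\le\mathcal H(J)-\mathcal H(J\setminus j).
\end{equation}
In particular $\mathcal H$ is monotone. Let $J$ omit each site independently with probability $\eta$, and fix a small constant $\eta_0$. By the mean value theorem there is $\eta\in(0,\eta_0)$ for which
\begin{equation}\label{derivative}
\sum_j\EE_J\big[\mathcal H(J\cup j)-\mathcal H(J\setminus j)\big]=-\frac d{d\eta}\EE_J\mathcal H(J)\le\frac{2m}{\eta_0}.
\end{equation}

Put $\zeta_j=\theta_j$ for $j\in J$, and $\zeta_j=*$ otherwise. Without conditioning on $\mathcal B$, these variables are independent. Regard $\Psi(\zeta)=\sqrt{\rho_J}$ as a vector in two copies of the proof space. Among the functions that do not depend on $\zeta_j$, the closest to $\Psi$ is $\EE_j\Psi$, and $\sqrt{\rho_{J\setminus j}}$ is one such function. Eqs.~(\ref{increment}) and~(\ref{derivative}) thus give
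\[
\EE\|\Psi\|^2=1,\qquad\sum_j\EE\|\Psi-\EE_j\Psi\|^2=O(m).
\]

Define profiles depending on $\zeta_j$ by
\[
G^*_j=\bar G_j\quad\mbox{if }\zeta_j=*,\qquad G_j^*=\frac{G_j-\eta\bar G_j}{1-\eta}\quad\mbox{otherwise},
\]
and define $G'^*_j$ from $G'_j$ in the same way. For small $\eta_0$ their weights remain between positive constants. They have the same mean, and they agree to first order if $G_j,G'_j$ do. Also $\EE[G_j^*\,|\,\theta]=G_j$. Applying Eq.~(\ref{avg}) to the erasures, for each fixed $\theta$, we get
\[
\big\|M[G]-\EE_JM[G^*]\big\|=O(\epsilon_2(0)),
\]
and likewise for $G'$. Up to an error $O(\epsilon_2(0))$, the conditional expectation in Eq.~(\ref{cond}) therefore equals
\[
\EE\Tr\rho_J\big(M[G^*]-M[G'^*]\big)=\EE\la\Psi|M[G^*]-M[G'^*]|\Psi\ra.
\]
This is $O(\epsilon)$ by Lemma~\ref{lem:smooth}. \qed

\end{document}
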